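\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\title{Long tandem network in a random environment:\\ universal throughput loss or collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $K$ independent, identically distributed unreliable servers in series, with saturated input, buffers of size $n$ and blocking before service. A server may break down whether or not it is working. Assuming that service, ON and repair times have finite variances, we prove a dichotomy. If the service and repair times both satisfy $\int_0^\infty x^{1/3}\Prob(\zeta>x)^{2/3}dx<\infty$, then the throughput is less than the capacity of one server by $(\kappa_K\Sigma^2+o(1))/n$ as $n\to\infty$, uniformly in $K$. Here $\Sigma^2$ is the asymptotic variance of the output of an isolated server, and the universal constants $\kappa_K$ have a finite limit. If either integral diverges, then for every fixed $n$ the throughput tends to zero as $K\to\infty$.
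\end{abstract}

\section{Introduction}

Unreliable servers in series, separated by finite buffers, are the basic model of a production line. A stoppage at one station starves the stations after it and blocks those before it, so the line is slower than each of its servers. How much is lost, and how large the buffers must be to recover it, has been asked at least since Sevastyanov \cite{sev}; see the survey \cite{DG}.

One direction of research is the Gaussian approximation of a fixed network. Reiman \cite{reiman} proved the heavy traffic theorem for open networks, and Dai and Dai \cite{dai} treated a class of networks with finite buffers. Bashtova and Lenena \cite{BL} gave a strong approximation for a Jackson network with infinite buffers in a random environment that causes breakdowns. In it the work of an unreliable server is summarized by two numbers, its capacity $\alpha\mu$ and its asymptotic variance $\Sigma^2$. Their paper is our starting point, and we keep their model of a server. These theorems give no information when the number of stations grows. For long lines there are simulations and approximate formulas \cite{conway,blum,ELM}, which suggest that two moments are still nearly all that matters.

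Another direction treats long series of reliable servers by last passage percolation. Glynn and Whitt \cite{GW} studied infinite buffers. Martin \cite{martinblock} showed that a long line with blocking keeps a positive throughput if the service time $\eta$ satisfies
\begin{equation}\label{martin}
\int_0^\infty \Prob(\eta>x)^{1/2}\,dx<\infty .
\end{equation}
Under the same condition he obtained in \cite{martinshape} Brownian asymptotics of the last passage shape near an axis, which is the closest infinite-buffer analogue of our law. Condition (\ref{martin}) comes from the theory of greedy lattice animals \cite{CGGK,martinanimals}. A finite second moment is necessary for linear growth of last passage times, and Ganguly, Ginsburg and Nam \cite{GGN} showed that it is not sufficient.

In this paper we determine, for identical stations with finite variances, exactly when the two-moment description gives the first-order loss of throughput uniformly in the length of the line. When it fails to do so, long lines have vanishing throughput for every buffer size. The criterion is the finiteness of the following integral for the service and repair times.

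\begin{definition}
For a nonnegative random variable $\zeta$ put
$$\I(\zeta)=\int_0^\infty x^{1/3}\,\Prob(\zeta>x)^{2/3}\,dx .$$
\end{definition}

The integral is finite under (\ref{martin}), in particular when $\E\zeta^p<\infty$ for some $p>2$. Its finiteness implies $\E\zeta^2<\infty$. For a tail of order $x^{-2}(\log x)^{-\beta}$, the variance is finite when $\beta>1$, the integral $\I$ when $\beta>3/2$, and the integral (\ref{martin}) when $\beta>2$.

Sufficiency rests on a bound for planar lattice animals in terms of $\I$. Its proof distributes the length of a tour among scales, in the spirit of Jones \cite{jones}, and uses at each scale a volume count of the kind found in Berger and Torri \cite{BT}. Necessity refines the multiscale construction of \cite{GGN}, whose exponent $3/4$ already appears in Leighton and Shor \cite{LS}, and extends it to repairs that run in real time. To our knowledge the uniform law and the criterion are new even for reliable servers.

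\section{System description}

\subsection{The tandem network with unreliable servers}

Customers pass through stations $1,\dots,K$ in this order. Station 1 has an unlimited supply of them. Every other station is initially empty and holds at most $n\ge1$ customers, including the one in service. A station is \emph{active} if it has a customer and the next station, if there is one, is not full. It works when it is active and its server is ON. An interrupted service is resumed after the repair.

Server $j$ has service times $\eta_j^1,\eta_j^2,\dots$ and alternates between ON periods $u_j^1,u_j^2,\dots$ and repairs $v_j^1,v_j^2,\dots$, starting with ON. These periods run in real time, also when the station is not active. All these variables are independent and positive. They are distributed as $\eta$, $u$, $v$, with finite means $1/\mu$, $a$, $b$ respectively. Put
$$\alpha=\frac a{a+b},\qquad D=\frac{a^2\,\Var\, v+b^2\,\Var\, u}{(a+b)^3},\qquad \Sigma^2=\alpha\mu^3\,\Var\,\eta+\mu^2D .$$
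Reliable servers are allowed too. For them $\alpha=1$, $D=0$, and everything concerning $u$ and $v$ is omitted.

Let $C_j(t)$ be the ON time and $B_j(t)$ the working time of server $j$ up to $t$. Its $i$th service begins at $\tau^-(j,i)$ and ends at $\tau(j,i)$, where
\begin{equation}\label{rec}
\begin{aligned}
\tau^-(j,i)&=\max\{\tau(j,i-1),\ \tau(j-1,i),\ \tau(j+1,i-n)\},\\
\tau(j,i)&=\inf\{t:\ C_j(t)\ge C_j(\tau^-(j,i))+\eta_j^i\}.
\end{aligned}
\end{equation}
Terms with indices out of range are zero. Let $X_j(t)$ be the number of services completed at station $j$ by time $t$. The lower and upper \emph{throughputs} are
$$\Theta^-(K,n)=\liminf_{t\to\infty}\frac{\E X_1(t)}t,\qquad \Theta^+(K,n)=\limsup_{t\to\infty}\frac{\E X_1(t)}t .$$

Below $c$ and $C$ denote positive constants that may change from line to line. We use three elementary facts.

(F1) The recursion (\ref{rec}) is monotone, so $\Theta^\pm$ are nonincreasing in $K$. The variables $X_1(t)/t$, $t\ge1$, are uniformly integrable, since $X_1$ is dominated by a renewal process.

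(F2) Let $\F_t$ be generated by the periods and services begun strictly before $t$, with their full lengths. Given $\F_t$, the variables not yet used are independent and have their original laws. Indeed, the event that prescribed initial segments of the sequences are exactly the used ones depends only on these segments.

(F3) Given all ON and repair periods, the expected number of services begun or completed at a station in an interval with ON time $y$ is at most $C(1+y)$. This is the usual renewal bound. Moreover, the lengths of the period and of the service in progress at station $j$ at time $t$ are tight, uniformly in $t,j,K,n$. To see this, note that a length $\zeta$ is independent of its starting moment, so the renewal bound estimates the tail in question by $C\sum_{k\ge0}\Prob(\zeta\ge x\vee k)$. For services, time is measured here by the clock $C_j$.

\subsection{The Brownian constants}

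A \emph{path} $\gamma$ on $[s,t]$ consists of stations $j_0,\dots,j_m$ with $|j_{k+1}-j_k|=1$ and moments $s=s_0\le\dots\le s_{m+1}=t$. It \emph{visits} $j_k$ during $[s_k,s_{k+1}]$. We write $m(\gamma)=m$ for the number of jumps and $|\gamma|=t-s$. For a family of functions $f=(f_j)$ put
$$f(\gamma)=\sum_{k=0}^m\big(f_{j_k}(s_{k+1})-f_{j_k}(s_k)\big).$$
Let $W_1,\dots,W_K$ be independent standard Wiener processes. Let $V_T(j,k)$ be the supremum of $W(\gamma)-m(\gamma)/2$ over paths on $[0,T]$ from $j$ to $k$ within $\{1,\dots,K\}$. Define
$$\kappa_K=\lim_{T\to\infty}\frac{\E V_T(1,1)}T,\qquad \kappa=\lim_{K\to\infty}\kappa_K .$$
The same optimization problem governs the parabolic Anderson model with small diffusivity \cite{CMS}.

\begin{lemma}\label{brown}
These limits exist, $\kappa_K$ is nondecreasing, and $2\le\kappa<5.1$. For all $j,k\le K$ and $T,\lambda>0$,
\begin{equation}\label{bmean}
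\E\sup_\gamma\big(\Sigma W(\gamma)-\lambda m(\gamma)\big)\le\frac{\kappa_K\Sigma^2}{2\lambda}\,T,
\end{equation}
where $\gamma$ runs over the same paths as in $V_T(j,k)$.
\end{lemma}

\begin{proof}
The function $\E V_T(j,j)$ is superadditive in $T$, and $|V_T(j,k)-V_T(1,1)|\le K$. Hence $\kappa_K=\sup_T\E V_T(j,j)/T$ for every $j$, and this is nondecreasing in $K$. By time reversal,
$$2\E V_T(j,k)=\E V_T(j,k)+\E V_T(k,j)\le\E V_{2T}(j,j)\le2\kappa_KT.$$
Brownian scaling gives (\ref{bmean}).

Let $e(m,T)=\E\sup W(\gamma)$, the supremum being over paths on $[0,T]$ with stations $1,2,\dots,m+1$. It is known that $e(m,T)=(2+o(1))\sqrt{mT}$ as $m\to\infty$ \cite{GW,sep}. Thus $\kappa_KT\ge(2+o(1))\sqrt{KT}-K/2$, and $T=K/4$ gives $\kappa\ge2$.

Superadditivity gives $e(m,T)\le2\sqrt{mT}$. By the Sudakov--Fernique inequality the same bound holds for any fixed sequence of $m+1$ stations. Gaussian concentration then yields
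$$\E e^{4V_T(1,1)}\le\sum_{m\ge0}2^m\exp\{8\sqrt{mT}-2m+8T\},$$
so that $\kappa\le2+4/(2-\log2)<5.1$.
\end{proof}

\section{Main result}

\begin{theorem}\label{main}
{\rm(i)} Let $\eta,u,v$ have finite variances. Then for every fixed $K$
\begin{equation}\label{law}
\lim_{n\to\infty}n\big(\alpha\mu-\Theta^\pm(K,n)\big)=\kappa_K\Sigma^2 .
\end{equation}

{\rm(ii)} If in addition $\I(\eta)<\infty$ and $\I(v)<\infty$, then the convergence in {\rm(\ref{law})} is uniform in $K\ge1$. In particular,
$$\lim_{K\to\infty}\Theta^\pm(K,n)=\alpha\mu-\frac{\kappa\Sigma^2}n+o\Big(\frac1n\Big),\qquad n\to\infty .$$

{\rm(iii)} If $\I(\eta)=\infty$ or $\I(v)=\infty$, then $\lim_{K\to\infty}\Theta^+(K,n)=0$ for every $n$. This part requires only finite means.
\end{theorem}

No condition beyond finite variance is imposed on the ON periods. Two reliable exponential servers of unit rate have throughput $n/(n+1)$, so $\kappa_2=1$. We do not know the exact value of $\kappa$. The proof also closes the gap between (\ref{martin}) and the second moment condition for infinite buffers.

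\begin{corollary}\label{lpp}
For reliable servers and $n=\infty$, the last passage constant $\lim_{K\to\infty}\E\tau(K,K)/K$ is finite if and only if $\I(\eta)<\infty$.
\end{corollary}

\subsection{Auxiliary processes and the lower bound for the loss}\label{aux}

Here and in Section \ref{upper} the variances are finite. Let $x_j(t)$ be $X_j(t)$ plus the completed fraction of the current service. Let $w_j(x)$ be the linear interpolation of the sums $\sum_{i\le x}(\mu\eta_j^i-1)$. Put
$$g_j(t)=\mu(\alpha t-C_j(t)),\quad f_j(t)=g_j(t)+w_j(x_j(t)),\quad Y_j(t)=\mu(C_j(t)-B_j(t)).$$
Since $w_j(x_j(t))=\mu B_j(t)-x_j(t)$, we have
\begin{equation}\label{ident}
\alpha\mu t-x_j(t)=f_j(t)+Y_j(t),\qquad 0\le x_j(t)-x_{j+1}(t)\le n .
\end{equation}
The process $Y_j$ is nondecreasing, and it is constant while station $j$ is active.

Fix a moment $t_0$. Let $\rho_j\ge t_0$ be the first moment at which a new period of server $j$ begins, and let $i_j$ be the number of services begun at $j$ before $t_0$. Define
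$$\hat g_j(t)=\frac{g_j((t_0+n^2t)\vee\rho_j)-g_j(\rho_j)}n,\qquad \hat w_j(y)=\frac{w_j(i_j+\alpha\mu n^2y^+)-w_j(i_j)}n,$$
and $y_j(t)=(x_j(t_0+n^2t)-i_j)/(\alpha\mu n^2)$. Then
\begin{equation}\label{decomp}
\frac{f_j(t_0+n^2t)-f_j(t_0)}n=\hat g_j(t)+\hat w_j(y_j(t))+R_j(t),
\end{equation}
where $R_j$ is the contribution of the period and the service in progress at $t_0$.

Suppose that $n\to\infty$ and $(\rho_j-t_0)/n^2\to r_j\in[0,\infty]$. By (F2), Donsker's theorem and the functional limit theorem for cumulative processes with finite variances \cite{GWcum}, conditionally on $\F_{t_0}$,
\begin{equation}\label{fclt}
\hat g_j(t)\Rightarrow\mu\sqrt D\,W_j'((t-r_j)^+),\qquad \hat w_j(y)\Rightarrow\sqrt{\alpha\mu^3\Var\,\eta}\;W_j''(y^+).
\end{equation}
The convergence is joint for any fixed number of stations, and all the Wiener processes are independent.

\begin{lemma}\label{lower}
$\liminf_{n\to\infty}\inf_K\big[n(\alpha\mu-\Theta^+(K,n))-\kappa_K\Sigma^2\big]\ge0$.
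\end{lemma}

\begin{proof}
By (F1) and the convergence of $\kappa_K$, it suffices to treat a fixed $K$. Fix $T$, take any $t_0=t_0(n)$, and put $t_1=t_0+Tn^2$ and $\Delta=Y_1(t_1)-Y_1(t_0)$. A path on $[t_0,t_1]$ from station 1 to station 1 makes half of its jumps upstream. So (\ref{ident}) gives
\begin{equation}\label{pathlow}
\Delta\ge f(\gamma)-\tfrac n2\,m(\gamma)-\big(f_1(t_1)-f_1(t_0)\big).
\end{equation}

By (F3), $R_j\to0$ uniformly in probability, (\ref{fclt}) holds with $r_j=0$, and $y_j(T)$ is tight. Hence $f_1$ oscillates by $O_\Prob(n)$ on $[t_0,t_1]$. On the event $\{\Delta\le n^{3/2}\}$ it follows from (\ref{ident}) that $\sup_{t\le T}|y_j(t)-t|=o_\Prob(1)$ for all $j$. On this event the left side of (\ref{decomp}) is therefore $\hat g_j+\hat w_j+o_\Prob(1)$, and $\hat g+\hat w\Rightarrow\Sigma W$. Off this event $\Delta/n>\sqrt n$.

Apply (\ref{pathlow}) to a finite family of rescaled paths, use Fatou's lemma for $\Delta\ge0$, and then enlarge the family. We obtain
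$$\liminf_{n\to\infty}\ \inf_{t_0}\frac{\E\Delta}n\ge\E V_{\Sigma^2T}(1,1).$$
The law of large numbers and (F1) give $\E f_1(t)=o(t)$. Thus $\alpha\mu-\Theta^+=\liminf\E Y_1(t)/t$. It remains to sum over consecutive intervals of length $Tn^2$ and let $T\to\infty$.
\end{proof}

\subsection{A bound for lattice animals}

An \emph{animal} is a finite subset of $\mathbb Z^2$ that contains the origin and is connected, diagonal neighbours being allowed. For a nonnegative field $(\xi_z)$ put
$$\Gamma=\limsup_{m\to\infty}\frac1m\max\Big\{\sum_{z\in A}\xi_z:\ A\text{ is an animal with }m\text{ sites}\Big\}.$$
We compare the field with a random variable $\xi$ through the inequalities
\begin{equation}\label{prod}
\Prob(\xi_{z_1}>x_1,\dots,\xi_{z_k}>x_k)\le\prod_{l=1}^k\Prob(\xi>x_l)
\end{equation}
for distinct sites $z_l$ and positive $x_l$.

\begin{lemma}\label{animal}
There is an absolute constant $C_*$ with the following properties.

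{\rm(a)} If the field is bounded by a constant and satisfies {\rm(\ref{prod})}, then $\Gamma\le C_*\I(\xi)^{3/4}$ a.s.

{\rm(b)} Let $\xi_{(i,j)}$ vanish unless $i\ge0$ and $0\le j<K$. Suppose that for some filtration $(\mathcal G_i)$ the variables with first coordinate $i$ are $\mathcal G_{i+1}$-measurable and satisfy {\rm(\ref{prod})} conditionally on $\mathcal G_i$. Then $\Gamma\le\min\{C_*\I(\xi)^{3/4},\,K\E\xi\}$ a.s.
\end{lemma}

\begin{proof}
(a) Say that $z$ has level $k\in\mathbb Z$ if $2^k<\xi_z\le2^{k+1}$. Levels below $k_0$ contribute at most $2^{k_0}$ to $\Gamma$, so we may restrict attention to a fixed finite range of levels. With $p_k=\Prob(\xi>2^k)$,
\begin{equation}\label{dyadic}
\sum_k\big(2^kp_k^{1/2}\big)^{4/3}\le C\,\I(\xi).
\end{equation}

Represent each site by an independent uniform point of the unit square centred at it. Let $A$ be an animal with $m$ sites. Going around a spanning tree, we get a closed polygon of length at most $5m$ that starts at the origin and has the points of $A$ as its other vertices. Let $\Pi_k$ be the polygon obtained by keeping only the origin and the points of level at least $k$, and let $L_k$ be its length. Let $N_k$ be the number of points of level $k$. Put
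$$E_k=\lfloor L_k-L_{k+1}\rfloor+1,\qquad r_k=p_k^{1/2}m^{3/4}E_k^{1/4}.$$
The lengths telescope, so $\sum_kE_k\le6m$ for large $m$.

Fix $k$ and integers $N_l,E_l$ for $l\ge k$, and put $N=\sum_{l\ge k}N_l$. We bound the expected number of polygons $\Pi_k$ of length at most $5m$ with these parameters. Levels with $N_l=0$ are omitted from all products. The levels can be assigned to the $N$ vertices in at most $\prod_l(N/N_l)^{N_l}$ ways. For each assignment, (\ref{prod}) bounds the expected number by $\prod_lp_l^{N_l}$ times the volume of the set of allowed positions.

Fix the vertices of levels above $l$. Each side $y$ of $\Pi_l$, viewed as a vector, belongs to a stretch that replaces a side of $\Pi_{l+1}$. Let $e$ be the unit direction of the latter side, arbitrary if that side is degenerate. Then
$$\sum_y(|y|-y\cdot e)\le E_l,\qquad\sum_y|y|\le5m,$$
and all terms are nonnegative. The $N_l$ sides that end at vertices of level $l$ are coordinates for these vertices, with Jacobian one. For $\beta,\lambda>0$,
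$$\int_{\mathbb R^2}\exp\{-\beta(|y|-y\cdot e)-\lambda|y|\}\,dy=\frac{2\pi(\lambda+\beta)}{\lambda^{3/2}(\lambda+2\beta)^{3/2}}\le\frac{2\pi}{\lambda^{3/2}\beta^{1/2}} .$$
Take $\beta=N_l/E_l$ and $\lambda=N_l/m$. The vertices of level $l$ then range over a set of volume at most
$$\exp\{\beta E_l+5\lambda m\}\big(2\pi\lambda^{-3/2}\beta^{-1/2}\big)^{N_l}=\big(Cm^{3/2}E_l^{1/2}N_l^{-2}\big)^{N_l}.$$
Integrate the levels in increasing order. The expected number of polygons is at most
$$\prod_{l\ge k}\Big(\frac{Cr_l^2N}{N_l^3}\Big)^{N_l}\le\Big(\frac{C}{N^2}\Big(\sum_{l\ge k}r_l^{2/3}\Big)^3\Big)^N .$$
Here we used the inequality of the means, $\prod_l(b_l/N_l)^{N_l}\le(\sum_lb_l/N)^N$, with $b_l=(Cr_l^2N)^{1/3}$.

The last bound is at most $2^{-\sqrt m}$ when $N\ge\sqrt m+\sqrt{2C}\,(\sum_{l\ge k}r_l^{2/3})^{3/2}$. The number of choices of the parameters is polynomial in $m$. By the Borel--Cantelli lemma, a.s.\ for all large $m$, all animals with $m$ sites and all $k$,
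$$N_k\le\sqrt m+C\Big(\sum_{l\ge k}r_l^{2/3}\Big)^{3/2}.$$
Convolution with the sequence $2^{-2i/3}$, $i\ge0$, is bounded on $\ell^{3/2}$. Consequently
$$\sum_k2^{k+1}N_k\le O(\sqrt m)+C\sum_k2^kr_k=O(\sqrt m)+Cm^{3/4}\sum_k2^kp_k^{1/2}E_k^{1/4}.$$
By H\"older's inequality and (\ref{dyadic}), the last term is at most $C\,\I(\xi)^{3/4}m$.

(b) We may assume $\E\xi<\infty$. Successive conditioning gives (\ref{prod}), so (a) applies to the field $\xi_z\wedge x$ for every $x>0$. For each $j$, the sequence $(\xi_{(i,j)})_i$ is dominated, on an extended probability space, by independent copies of $\xi$. An animal with $m$ sites lies in $\{i<m\}$. So for every $x\ge0$ the field $(\xi_z-x)^+$ contributes at most $K\E(\xi-x)^+$ to $\Gamma$, by the law of large numbers. Taking $x\to\infty$ and $x=0$ gives the two bounds.
\end{proof}

\subsection{The upper bound for the loss}\label{upper}

Fix $\eps\in(0,1/40)$ and put
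$$\lambda=\tfrac12-9\eps,\qquad\kappa'=\frac{\kappa_K\Sigma^2}{2\lambda}.$$
We choose a large integer $T$, and then let $n$ be large. These choices do not depend on $K$ unless we say so.

In this section durations of paths are measured in units of $n^2$. A path is \emph{admissible} if each station is active in the interior of its visits. Its \emph{gain} is $G(\gamma)=f(\gamma)/n$. A period or service is \emph{long} if its real length exceeds $n/T$. Let $n\varrho(\gamma)$ be the real time that $\gamma$ spends at stations that are under a long repair or are working on a long service.

The $i$th \emph{slot}, $i\ge0$, is the real time interval $[iTn^2,(i+1)Tn^2)$. The $l$th \emph{window}, $l\ge0$, consists of the stations $j$ with $(l-1)T<j\le(l+2)T$. A slot and a window form the \emph{box} $(i,l)$. In the next two lemmas we fix a box and use the notation of Section \ref{aux} with $t_0=iTn^2$.

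An ON period contributes negatively to $f_j$. A repair, or work on a service, contributes at rate at most $\mu$. A window has at most $3T$ stations. Therefore, over any paths in the box with non-overlapping time intervals,
\begin{equation}\label{resid}
\sum_{\text{visits}}(\text{increment of }R_j)^+\le6\mu+\mu\sum_\gamma\varrho(\gamma).
\end{equation}

\begin{lemma}\label{fine}
For large $T$, and then large $n$, there is an event $\mathcal A$, determined by $\F_{t_0}$ and the unused variables of the window, such that $\Prob(\mathcal A^c\mid\F_{t_0})\le T^{-40}$. On $\mathcal A$ every admissible path in the box with $\varrho(\gamma)\le1$ satisfies
\begin{equation}\label{finebound}
G(\gamma)\le(\lambda+4\eps)m(\gamma)+\kappa'|\gamma|+2\eps T .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Lambda=3T/\alpha$ and call $T^{-1}\mathbb Z$ the grid. Let $\mathcal A$ be the event that the following hold in the window.

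(A1) Each $\hat g_j$ on $[0,T]$, and each $\hat w_j$ on $[-2\Lambda,2\Lambda]$, oscillates by less than $\eps$ on every interval of length $3/T$.

(A2) For every grid point $y\in[-\Lambda,\Lambda]$ and every path whose moments are grid points of $[0,T]$,
$$\big(\hat g+\hat w(\cdot+y)\big)(\gamma)-\lambda m(\gamma)<\kappa'|\gamma|+\eps T.$$

(A3) At each station the next $\lfloor2\mu Tn^2\rfloor$ service times have sum greater than $Tn^2$.

The probability of (A3) tends to one. Condition (A2) amounts to finitely many strict linear inequalities, because only the least number of jumps matters once stations are assigned to the grid intervals. It becomes stronger if $K$ in $\kappa'$ is replaced by the size of the window, which takes finitely many values. By passing to subsequences, it thus suffices to bound the probability that (A1) or (A2) fails for the limits in (\ref{fclt}), uniformly in the $r_j$.

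For (A1) this probability is at most $CT^Ce^{-cT}$. For (A2), fix $y$ and the initial and final moments and stations. By adding independent centred processes we can complete the increments of the limit of $\hat g+\hat w(\cdot+y)$ to those of $\Sigma W$. By Jensen's inequality and (\ref{bmean}), the supremum of the left side of (A2) has mean at most $\kappa'|\gamma|$. Each path has variance at most $\Sigma^2T$. Gaussian concentration and a union bound again give $CT^Ce^{-cT}$. This proves the probability estimate.

Now let $\mathcal A$ hold, and suppose that an admissible path with $\varrho(\gamma)\le1$ and $m$ jumps violates (\ref{finebound}). Let $G_0,\dots,G_m$ be the gains of its visits. By (A3), the nondecreasing functions $y_j$ stay in $[-1,2T/\alpha]$. Hence (\ref{decomp}), (A1) and (\ref{resid}) give
$$\sum_kG_k^+\le2\eps(m+1)+C(T).$$
Since $\sum_kG_k>m/4$, both $m$ and $\sum_k|G_k|$ are bounded by a constant that depends on $T$ but not on $n$.

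Consider the offset $y_j(t)-t$ along the path. By (\ref{ident}) it changes by $-G_k/(\alpha\mu n)$ over the $k$th visit, and by $O(1/n)$ at a jump. So for large $n$ its values at the ends of all visits lie within $2/T$ of one grid point $y\in[-\Lambda,\Lambda]$. Round the moments of $\gamma$ down to the grid and replace the offsets by $y$. By (A1) this changes the contribution of $\hat g$ and $\hat w$ by at most $4\eps$ per visit. Now (A2) and (\ref{resid}) give
$$G(\gamma)\le\lambda m+\kappa'(|\gamma|+1)+\eps T+4\eps(m+1)+7\mu .$$
For large $T$ this implies (\ref{finebound}), a contradiction.
\end{proof}

\begin{lemma}\label{crude}
For large $n$ there is a variable $\Omega\ge0$, determined by $\F_{t_0}$ and the unused variables of the window, with $\E(\Omega^4\mid\F_{t_0})\le CT^{10}$, where $C$ does not depend on $T$. Any finite family of admissible paths in the box with non-overlapping time intervals satisfies
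$$\sum_\gamma\Big(G(\gamma)-\frac{m(\gamma)+1}4-\mu\varrho(\gamma)\Big)\le\Omega .$$
\end{lemma}

\begin{proof}
As in (\ref{resid}), the long periods and services, together with those in progress at $t_0$, contribute at most $6\mu+\mu\sum\varrho(\gamma)$ to the gains. The rest of $f_j$ comes from two linearly interpolated walks. The first has the alternating steps
$$\alpha\mu v\,\mathbf 1\{v\le n/T\},\qquad-(1-\alpha)\mu u\,\mathbf 1\{u\le n/T\}.$$
The second has the steps $(\mu\eta-1)\mathbf 1\{\eta\le n/T\}$. Since the variances are finite and $\alpha b=(1-\alpha)a$, the means of these steps differ from $\alpha\mu b$, $-\alpha\mu b$ and $0$ by $o(1/n)$.

Stop each walk at the first step $\nu$ at which the total length of its periods, or of its services, exceeds $Tn^2$. The renewal count $\nu$ satisfies $\|\nu\|_6\le CTn^2$; all norms are conditional on $\F_{t_0}$. After centring and division by $n$, the walk is a martingale $M$ with bounded steps and predictable quadratic variation at most $C\nu/n^2$. Burkholder's inequality \cite[Theorem 21.1]{burk} gives $\|M_\nu\|_{12}\le C\sqrt T$. Let $\mathcal V$ be the 3-variation norm of $M$, which linear interpolation does not change. L\'epingle's inequality \cite{lep} states that $\|\mathcal V\|_{12}\le C\|M_\nu\|_{12}$.

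Every real $z$ satisfies $z\le1/16+256|z|^3$. Apply this to the two martingale increments of each visit. The alternating means $\pm\alpha\mu b$ add at most $\alpha\mu b/n\le1/8$ per visit. So we may take
$$\Omega=6\mu+\sum\big(256\,\mathcal V^3+\nu/n^2\big),$$
the sum being over the at most $6T$ walks of the window. Then $\|\Omega\|_4\le CT^{5/2}$.
\end{proof}

Put $Q=T^{11}$. For each box let $\Psi\ge0$ be the supremum of
$$\sum_\gamma\big(G(\gamma)-(\lambda+4\eps)m(\gamma)-\kappa'|\gamma|-2\eps T-(Q+\mu)\varrho(\gamma)\big)$$
over the families of Lemma \ref{crude}, including the empty one. By that lemma the sum is at most $\Omega-Q\sum\varrho(\gamma)$ for large $T$. By Lemma \ref{fine} it is nonpositive on $\mathcal A$ if $\sum\varrho(\gamma)\le1$. Hence
$$\Psi\le Q\,\mathbf 1_{\mathcal A^c}+(\Omega-Q)^+ .$$
The conditional third moment of the right side is at most $C(Q^3T^{-40}+T^{10}/Q)$, which is less than one for large $T$. For disjoint windows these majorants are conditionally independent, and $\Psi$ itself is $\F_{t_0+Tn^2}$-measurable.

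Split the boxes $(i,l)$ into three classes according to $l$ modulo 3. Lemma \ref{animal}(b) applies to each class, with $\Prob(\xi>x)=1\wedge x^{-3}$. Thus a.s., for every large animal $A$ of boxes,
\begin{equation}\label{boxes}
\sum_A\Psi\le C|A|\le\eps T|A| ,
\end{equation}
where $C$ is absolute and $T$ is large. We now fix $T$.

It remains to control long repairs and services. Let $J_{(i,j-1)}$ be $n^{-1}$ times the total length of those that begin at station $j$ in slot $i$. We call the pair $(i,j-1)$ a \emph{cell}.

\begin{lemma}\label{long}
For the field $J$ we have $\Gamma\le\delta_n$ a.s., where $\delta_n\to0$ is deterministic. If $\I(\eta)$ and $\I(v)$ are finite, then $\delta_n$ can be chosen independent of $K$.
\end{lemma}

\begin{proof}
We treat repairs and services separately; let $\zeta$ be $v$ or $\eta$. By (F2), Lemma \ref{animal}(b) applies with
$$\xi=\frac1n\sum_{l\ge1}\zeta_l\,\mathbf 1\{\zeta_l>n/T,\ \zeta_1+\dots+\zeta_{l-1}\le Tn^2\},$$
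where the $\zeta_l$ are independent copies of $\zeta$. The renewal bound gives $\E\xi\le CTn\,\E(\zeta;\,\zeta>n/T)\to0$. This proves the first assertion.

Put $\pi(y)=CTn^2\,\Prob(\zeta>n(y\vee T^{-1}))$, so that $\pi(0)\to0$. If the sum defining $\xi$ has $k$ nonzero terms and $\xi>x$, then one of them exceeds $nx/k$. Restarting the sequence after each nonzero term, we get
$$\Prob(\xi>x)\le\sum_{k\ge1}k\,\pi(0)^{k-1}\pi(x/k).$$
The function $z^{2/3}$ is subadditive. So for large $n$
$$\I(\xi)\le C\int_0^\infty y^{1/3}\pi(y)^{2/3}dy\le C(T)\Big(\pi(0)^{2/3}+\int_{n/T}^\infty x^{1/3}\Prob(\zeta>x)^{2/3}dx\Big).$$
This tends to zero if $\I(\zeta)<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, parts {\rm(i)} and {\rm(ii)}]
Start from the service $(1,N)$ and pass repeatedly to a predecessor that attains the maximum in (\ref{rec}), until $(1,1)$ is reached. Read forwards, this is a chain of services, each beginning when the previous one ends. It defines an admissible path $\gamma$ of duration $t=\tau(1,N)/n^2$. If the path has $m$ jumps, then $m/2$ of them go upstream, and the chain contains $N-(n/2-1)m$ services. By (\ref{ident}),
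\begin{equation}\label{chain}
\frac{\alpha\mu\,\tau(1,N)-N}n=G(\gamma)-\Big(\frac12-\frac1n\Big)m .
\end{equation}

The path visits at most $t/T+m+1$ cells. Every service on it begins in one of these cells. The path may, however, enter a repair midway. For each long repair that it meets, add the cells of that station back to the one in which the repair began. A long repair of length $nr$ adds at most $1+r/(Tn)\le2Tr$ cells, since $r>1/T$. We obtain an animal $A$ such that
$$\varrho(\gamma)\le\sum_AJ,\qquad|A|\le t/T+m+1+2T\sum_AJ .$$
By Lemma \ref{long}, for large $n$ we conclude that a.s., for all large $N$,
\begin{equation}\label{rho}
(Q+\mu)\varrho(\gamma)\le\eps(t+m).
\end{equation}
This is the only place where the choice of $n$ may depend on $K$, and under the assumptions of (ii) it does not.

Cut $\gamma$ at the ends of the slots and after every $T$ jumps. There are $P\le(t+m)/T+2$ pieces. A piece in slot $i$ that starts at a station in $(lT,(l+1)T]$ lies in the box $(i,l)$. These boxes form an animal with at most $P$ sites, whose size tends to infinity with $N$. The definition of $\Psi$, (\ref{boxes}) and (\ref{rho}) give
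\begin{align*}
G(\gamma)&\le(\lambda+4\eps)m+\kappa't+3\eps TP+\eps(t+m)\\
&\le(\tfrac12-\eps)m+(\kappa'+4\eps)t+6\eps T .
\end{align*}
For $n\ge1/\eps$, substitution in (\ref{chain}) yields
$$\liminf_{N\to\infty}\frac N{\tau(1,N)}\ge\alpha\mu-\frac{\kappa'+4\eps}n\qquad\text{a.s.}$$
The same bound holds for $\liminf X_1(s)/s$ as $s\to\infty$, and by Fatou's lemma for $\Theta^-(K,n)$. Since $\kappa<\infty$, we have $\kappa'\to\kappa_K\Sigma^2$ uniformly in $K$ as $\eps\to0$. Together with Lemma \ref{lower} this proves (i) and (ii).
\end{proof}

\subsection{Collapse of the throughput}

From now on only the means are assumed finite.

\begin{lemma}\label{collapse}
{\rm(a)} Let $M_K$ be the maximum of $\sum_{j=1}^K\eta_j^{i_j}$ over $1\le i_1\le\dots\le i_K\le2K+1$. If $\I(\eta)=\infty$, then $\sup_K\E M_K/K=\infty$.

{\rm(b)} Let $\I(v)=\infty$ and $U\ge2$. There is $K$ such that for every $t_0\ge0$ one can find random moments $t_0=\phi_0\le\dots\le\phi_K=t_0+UK$ with
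$$\E\sum_{j=1}^K\big(C_j(\phi_j)-C_j(\phi_{j-1})\big)\le2K .$$
These moments depend only on the ON and repair periods and on independent auxiliary variables.
\end{lemma}

\begin{proof}
We treat both cases together. In case (a) the \emph{items} of station $j$ are its services; the $i$th has position $i$ and size $\eta_j^i$. We then put $\zeta=\eta$, $\theta=0$, $U=2$ and $\phi_0=1$. In case (b) the items are the repairs; the position is the starting moment and the size is the length. We then put $\zeta=v$ and $\theta=1$.

\emph{Scales.} For $i\ge1$ let
$$q_i=\sup\{x:\Prob(\zeta\ge x)\ge16^{-i}\},\qquad e_i=(1\wedge4^{-i}q_i)^{4/3},\qquad A_i=1+e_1+\dots+e_i.$$
Splitting the integral $\I(\zeta)$ at the points $q_i$ shows that $\sum e_i=\infty$. Hence $\sum e_i/A_i=\infty$ and $\sum e_i/A_i^2<\infty$. Define
$$\beta_i=\sup_k\,(7/8)^{|i-k|}e_k^{1/4}A_k^{-1/2},\qquad\ell_i=4^i/\beta_i,\qquad d_i=4^i\beta_i,\qquad z_i=\ell_ie_i/A_i .$$
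Then $\sum\beta_i^4<\infty$, and both $\ell_i$ and $d_i$ grow by a factor of at least $7/2$ at each step. From $\beta_i\ge e_i^{1/4}A_i^{-1/2}$ we get $z_i\le q_i\wedge d_i$. Thus
\begin{equation}\label{scales}
\sum_i\frac{z_i}{\ell_i}=\infty,\qquad\sum_i\Big(\frac{d_i}{\ell_i}\Big)^2<\infty,\qquad d_i\,\Prob(\zeta\ge z_i)\ge\frac1{\ell_i}.
\end{equation}

\emph{Queries.} For large $i$ and every $x\ge0$, a station has an item of size at least $z_i$ with position in $[x,x+d_i]$ with probability at least $c_0/\ell_i$. Here $c_0>0$ is a constant. In case (a) this is immediate from (\ref{scales}).

In case (b) put $k=\lfloor d_i/(2a+2b)\rfloor$ and $p=\Prob(v\ge z_i)$. By (F3) and the law of large numbers, each of the first $k$ repairs after $x$ begins before $x+d_i$ with probability at least $1/2$. Conditioning the earlier ones among them to be shorter than $z_i$ only increases this probability. Decomposing according to the first repair of size at least $z_i$ gives the lower bound $(1-(1-p)^k)/2$, which suffices.

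A \emph{query} of level $i$ at $x$ succeeds if such an item exists and an independent coin shows heads. The coin is biased so that the success probability is exactly $c_0/\ell_i$. A successful query reveals the position of one such item, and a failed query reveals only its failure.

\emph{Construction.} Fix $\delta\in(0,1/4)$ and put $L_i=\lceil\ell_i\rceil$. Choose a large $i_0$, and then $i_1$, so that $L_{i+1}\ge3L_i$ for $i\ge i_0$ and
$$\sum_{i\ge i_0}\Big(\frac{2d_i}{\ell_i}\Big)^2\le\delta,\qquad\sum_{i\ge i_0}\frac1{\ell_i}\le\delta,\qquad\sum_{i=i_0}^{i_1}\frac{z_i}{\ell_i}\ge\frac1\delta .$$
Let $K=3L_{i_1}$. We keep numbers $h_j,Z_j\ge0$ and set $\phi_j=\phi_{j-1}+h_j+\theta Z_j$. Initially $h_j=U$ and $Z_j=0$. Some stations will become \emph{marked}. At a marked station, $\phi_{j-1}$ is the position of an item of size at least $Z_j$. The unmarked stations are divided into \emph{runs} of consecutive stations, on each of which $h_j$ is constant. Initially there is one run. A run is \emph{live} if its value of $h_j$ is at least 1.

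We perform the stages $i=i_1,i_1-1,\dots,i_0$. Before stage $i$ every run has at least $3L_i$ stations. Cut each live run into blocks of between $3L_i$ and $6L_i$ stations. In each block, query in turn its stations number $L_i+1,\dots,2L_i$ until the first success, station $j$ being queried at level $i$ at $\phi_{j-1}$. A block without success becomes a run.

Suppose that station $j$ succeeds and reveals the position $\phi_{j-1}+r$. Mark it and put $Z_j=z_i$. Add $r$ in equal shares to the values of $h$ at the stations of the block before $j$. Subtract $r+\theta z_i$ in equal shares from those after $j$. Each of these two groups has at least $L_i$ stations and becomes a run. The values of $\phi$ at the ends of the block do not change. Each $h$ changes by at most $2d_i/\ell_i\le1$, so it stays nonnegative.

\emph{Estimates.} Before a block is modified, $h$ is constant on it, and the changes sum to $-\theta z_i\le0$. So $\sum h_j^2$ grows by at most the sum of the squared changes. At the end,
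\begin{equation}\label{energy}
\sum_jh_j^2\le(U^2+\delta)K,\qquad\sum_j(h_j+\theta Z_j)=UK,
\end{equation}
and at most $\delta K$ stations are marked.

The stations are independent. Given the answers so far, an unmarked station therefore has its original law conditioned on the failure of its own earlier queries. There is at most one of these for each higher level. So a query of level $i$ succeeds with conditional probability at least
$$\frac{c_0}{\ell_i}-\sum_{k>i}\frac{c_0}{\ell_k}\ge\frac{c_0}{2\ell_i}.$$
Hence each block has a success with conditional probability at least a constant that does not depend on $\delta$. Let $\mathcal L$ be the final number of stations in live runs. These stations were in live runs throughout, so stage $i$ had at least $\mathcal L/(6L_i)$ blocks. Consequently
\begin{equation}\label{collected}
\E\sum_jZ_j\ge c\,\E\mathcal L\sum_{i=i_0}^{i_1}\frac{z_i}{\ell_i}\ge\frac{c\,\E\mathcal L}\delta .
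\end{equation}

In case (a), (\ref{energy}) gives $\sum(h_j-2)^2\le\delta K$, so $\mathcal L\ge(1-2\delta)K$. The marked items have nondecreasing positions in $[1,2K+1]$. Thus $\E M_K\ge cK/(2\delta)$ by (\ref{collected}).

In case (b), $\sum Z_j\le UK$, so $\E\mathcal L\le CU\delta K$. The ON time of server $j$ in $[\phi_{j-1},\phi_j]$ is at most $h_j$. By (\ref{energy}) and the Cauchy--Schwarz inequality,
$$\E\sum_jh_j\le K+\sqrt{(\E\mathcal L+\delta K)(U^2+1)K}.$$
This is at most $2K$ when $\delta$ is small enough.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part {\rm(iii)}]
By (F1) it suffices to show that $\inf_K\Theta^+(K,n)=0$.

Let $\I(\eta)=\infty$. By (\ref{rec}),
$$\tau(1,i+(n+3)K)\ge\tau(K,i+2K+1)\ge\tau(1,i)+M_K^{(i)},$$
where $M_K^{(i)}$ is the copy of $M_K$ formed from customers $i+1,\dots,i+2K+1$. The law of large numbers and (F1) give $\Theta^+(K,n)\le(n+3)K/\E M_K$. Now apply Lemma \ref{collapse}(a).

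Let $\I(v)=\infty$, and take $K$ and $\phi_j$ from Lemma \ref{collapse}(b). Since $X_{j+1}\le X_j$ and $X_1\le X_K+nK$,
$$X_1(t_0+UK)-X_1(t_0)\le nK+\sum_{j=1}^K\big(X_j(\phi_j)-X_j(\phi_{j-1})\big).$$
By (F3) the right side has mean at most $(n+3C)K$, whatever $t_0$ is. Hence $\Theta^+(K,n)\le(n+3C)/U$, and $U$ is arbitrarily large.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lpp}]
Here $\tau(K,K)$ is the largest sum of the $\eta_j^i$ along a monotone lattice path from $(1,1)$ to $(K,K)$. Its mean is superadditive in $K$, so the limit equals $\sup_K\E\tau(K,K)/K$. The same holds for the truncated weights $\eta_j^i\wedge x$. For them the limit is at most $2C_*\I(\eta)^{3/4}$ by Lemma \ref{animal}(a). Monotone convergence as $x\to\infty$, for each fixed $K$, gives the same bound without truncation. Conversely, $\tau(2K+1,2K+1)\ge M_K$, so by Lemma \ref{collapse}(a) the limit is infinite when $\I(\eta)=\infty$.
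\end{proof}

\end{document}
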